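# Locally metric ranking systems: sharp bounds for approximation by one metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ranking system, each of $n$ objects ranks the others by similarity to itself. Call the system $k$-concordant if the comparisons among any $k$ objects come from a metric on those objects. There need not be a metric for the whole set. We determine, in two senses, how far from a metric such a system can be. First, for $3\le k\le n$, some metric respects every comparison between two objects whose ranks differ by more than $n/\lfloor k/3\rfloor-2$. For each fixed $k$ the constant $1/\lfloor k/3\rfloor$ is best possible. Second, some metric, possibly a different one, violates only a fraction $O(1/k^2)$ of the comparisons, uniformly in $n$. This order is best possible whenever $n\ge 2k$. When complete rankings are used, it follows that the rank-based linkage hierarchy of a $k$-concordant system is interleaved with that of a metric, with threshold shift $O(n/k)$. Open problems appear in the last section.

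**Keywords:** ordinal data, triplet comparison, line graph, feedback arc set, local-to-global theorem

**MSC class:** Primary: 05C20; Secondary: 05C35, 05C76, 62H30

## 1 Introduction

### 1.1 Data science motivation

The rank-based linkage algorithm of Darling, Grilliette and Logan [8] clusters objects using only triplet comparisons. Its natural inputs are consistent with a metric on each triple of objects, but perhaps not on the whole set. Those authors value this extra generality, and show that orientations without short cycles fail to form a sheaf. Three questions arise when consistency is known on all sets of $k$ objects.

(a) Can the failure of global consistency involve emphatic comparisons, or only near ties?

(b) How many comparisons must be overruled to obtain a metric?

(c) Can the resulting clusters differ much from those of every metric?

We give sharp worst-case answers to (a) and (b), and deduce a bound for (c).

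### 1.2 Ranked graphs and their oriented line graphs

A **ranked graph** is a simple graph $G$ on a set $S$ of $n$ objects, together with a total order $\prec_x$ on the neighbors of each object $x$. Write $r_x(y)$ for the rank of $y$ in this order. If $G$ is complete, we have a **ranking system**.

A **comparison** is a relation $y\prec_x z$, and its **gap** is $r_x(z)-r_x(y)$. A metric $\rho$ on $S$ **respects** the comparison if $\rho(x,y)<\rho(x,z)$, and **violates** it otherwise.

The oriented line graph $D$ has the edges of $G$ as vertices. Each comparison $y\prec_x z$ gives an arc $xy\to xz$, *based at* $x$. We always say *edge* for a vertex of $D$, and *arc* for a comparison. Paths and cycles in $D$ are directed.

Every total order on the edges is induced by a metric, because any choice of distances in $[1,2]$ satisfies the triangle inequality. Hence one metric can respect a set of comparisons exactly when their arcs contain no cycle; see Baron and Darling [3, Lemma 5.5].

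**Definition 1.1.** A ranked graph is **$k$-concordant** if $D$ has no cycle of length at most $k$.

**Lemma 1.2.** *A ranked graph is $k$-concordant if and only if, for each set of at most $k$ objects, some metric respects all comparisons within that set.*

*Proof.* It suffices to show that, in any ranked graph, a shortest cycle involves exactly as many objects as arcs. Suppose two of its arcs $e\to e'$ and $f\to f'$ have the same base, with $e$ before $f$ there. Then $e\to f'$ is an arc which shortens the cycle. So the bases $x_1,\dots,x_m$ are distinct, and the edges on the cycle are the $x_ix_{i+1}$, with indices mod $m$. ∎

### 1.3 Goal and outline of present paper

**Theorem 1.3 (Largest violated gap).** *Let $3\le k\le n$ and $q=\lfloor k/3\rfloor$.*

*(a) For every $k$-concordant ranked graph on $n$ objects, some metric respects all comparisons with gap greater than $n/q-2$.*

*(b) If $(n-5\sqrt n)/q-6$ is positive, there is a $k$-concordant ranking system on $n$ objects for which every metric violates a comparison with at least this gap.*

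Thus for $k=3,4,5$ every metric may be forced to violate a comparison of gap $(1-o(1))n$. The worst case drops to about $n/2$ at $k=6$, to about $n/3$ at $k=9$, and so on.

**Theorem 1.4 (Number of violations).** *There is an absolute constant $C$ such that the following hold for all $k\ge3$.*

*(a) For every $k$-concordant ranked graph on $n$ objects, some metric violates at most*
$$\frac{C}{k^2}\Big(\sum_{x\in S}\sqrt{\deg x}\Big)^2\le \frac{Cn^3}{k^2}$$
*comparisons.*

*(b) For every $n\ge2k$, there is a $k$-concordant ranking system on $n$ objects for which every metric violates at least $n^3/(80k^2)$ comparisons.*

**Interpretation:** A ranking system has $n\binom{n-1}{2}$ comparisons. If every metric violates a fraction $\varepsilon$ of them, then some $O(\varepsilon^{-1/2})$ objects already admit no consistent metric. This order cannot be improved.

The metrics in the two theorems need not coincide, and we make no attempt to optimize $C$. The paper is arranged as follows.

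(a) Section 2 proves Theorem 1.3(a) and applies it to rank-based linkage.

(b) Section 3 builds the two extremal examples.

(c) Section 4 develops tools for cutting the oriented line graph.

(d) Section 5 proves Theorem 1.4(a), the hardest step.

(e) Section 6 lists open problems.

### 1.4 Related literature

The closest result known to us is that of Fox, Keevash and Sudakov [10], which extends work of Chudnovsky, Seymour and Sullivan [7]. It says that a digraph on $N$ vertices with no cycle of length at most $k$ becomes acyclic after deleting at most $25N^2/k^2$ arcs. For a ranking system this gives $O(n^4/k^2)$, which is trivial until $k$ has order $\sqrt n$. Theorem 1.4 saves a factor of $n$. Seymour's rounding theorem for fractional cycle packings [13] gives $O(n^3\log n\log\log n/k)$, which is trivial for fixed $k$.

Sampling tests are given by Bender and Ron [4] for acyclicity of dense digraphs, and by Bao, Kannan and Waingarten [2] for numerical metrics.

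In matching theory, acyclicity of $D$ corresponds to globally ranked pairs [1], and 3-concordance to clique-acyclicity [14]. When $G$ is complete bipartite, $D$ is the improvement graph of a two-player game without ties. Monderer and Shapley [12] showed that closed paths of length four decide whether a game has an exact potential, and Le Roux [11] gives a forbidden-pattern condition for termination of improvement. Our theorems supply approximate ordinal potentials for two-player games without ties or short improvement cycles.

Our proof borrows four standard devices: cuts between concentric balls, as in [10, 13]; removal of random balls [5]; charging an edge to its end of smaller degree [6]; and an iteration in the manner of De Giorgi [9]. All the forms we need are proved below.

## 2 Comparisons with a large gap

### 2.1 Windows and shortcuts

Let $d(e,f)$ be the length of a shortest path from $e$ to $f$ in $D$, possibly infinite. In a $k$-concordant ranked graph,
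$$d(e,f)+d(f,e)>k\qquad(e\ne f).\tag{1}$$

The **window** of an arc $a=(xy\to xz)$ is the set of objects
$$W(a)=\{x\}\cup\{w: y\preceq_x w\preceq_x z\}.$$
Its size is the gap plus two.

**Lemma 2.1.** *If the windows of $e\to e'$ and $f\to f'$ meet, then $d(e,f')\le3$ or $d(f,e')\le3$.*

*Proof.* Let $w$ lie in both windows, and let $x$ be the base of the first arc. Put $e^*=xw$ if $w\neq x$, and $e^*=e$ otherwise. Then $e^*$ contains $w$, and $d(e,e^*),d(e^*,e')\le1$. Define $f^*$ likewise. Since $w$ orders the edges containing it, either $d(e^*,f^*)\le1$ or $d(f^*,e^*)\le1$. ∎

**Lemma 2.2 (Shortcuts).** *In a $k$-concordant ranked graph, let $e_0\to\dots\to e_m$ be a path, some of whose arcs are marked. Suppose at most $j$ arcs are unmarked, and every family of marked arcs with pairwise disjoint windows has size at most $\alpha$. If $j+3\alpha+3\le k$, then*
$$d(e_0,e_m)\le j+3\alpha.$$

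*Proof.* Use induction on $m$, the case $m=0$ being trivial. Write $a_i=(e_i\to e_{i+1})$.

We claim that $d(e_i,e_{i'+1})\le3$ whenever $i\le i'$ and $W(a_i)$ meets $W(a_{i'})$. This is clear if $i'\le i+1$. Otherwise induction gives $d(e_{i+1},e_{i'})\le k-3$. Then $d(e_{i'},e_{i+1})>3$ by (1), and Lemma 2.1 proves the claim.

Now travel from $e_0$ to $e_m$ by the following rule. At $e_i$, follow $a_i$ if it is unmarked. If it is marked, jump to $e_{i'+1}$, where $i'$ is the largest index for which $W(a_{i'})$ meets $W(a_i)$. Each jump takes at most three arcs. The marked arcs at which jumps begin have pairwise disjoint windows, so there are at most $\alpha$ jumps. ∎

### 2.2 Proof of Theorem 1.3(a)

Mark the arcs with gap greater than $n/q-2$. Their windows have more than $n/q$ objects, so at most $q-1$ are pairwise disjoint.

Suppose marked arcs form a cycle $e_0\to\dots\to e_m\to e_0$. Lemma 2.2 applies with $j=0$ and $\alpha=q-1$, and gives $d(e_0,e_m)\le k-3$. This contradicts (1). The marked arcs are therefore acyclic, and a metric with distinct distances respects them all. ∎

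### 2.3 Consequence for rank-based linkage

When complete rankings are used, the *in-sway* of [8] is
$$\sigma(\{x,z\})=\#\{y: z\prec_x y\text{ and }x\prec_z y\}.$$
The clusters at level $t$ are the components of the graph $\mathcal L_t$ of pairs with in-sway at least $t$.

**Corollary 2.3.** *Let $3\le k\le n$ and $\Delta=n/\lfloor k/3\rfloor-2$. For every $k$-concordant ranking system on $n$ objects, there is a metric whose ranks $r'$ and linkage graphs $\mathcal L'_t$ satisfy*
$$|r_x(y)-r'_x(y)|\le\Delta,\qquad \mathcal L_{t+2\Delta}\subseteq\mathcal L'_t\subseteq\mathcal L_{t-2\Delta}$$
*for all $x\neq y$ and all $t$.*

*Proof.* Take the metric of Section 2.2. In each ranking, an object changes its relative order with at most $\Delta$ earlier objects and at most $\Delta$ later ones. So a rank changes by at most $\Delta$, and an in-sway by at most $2\Delta$. ∎

**Practical significance:** The set of $K$ nearest neighbors of each object lies between its $K-\Delta$ and $K+\Delta$ nearest neighbors in one metric. This says little when $K$ is much smaller than $n/k$.

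## 3 Two extremal examples

Throughout this section, objects carry distinct integer labels.

### 3.1 A cycle with large gaps: proof of Theorem 1.3(b)

Put $t=\max\{3,\lceil\sqrt n/q\rceil\}$ and $M=qt+3$. Then
$$t\Big(\frac nM-2\Big)\ge\frac nq-\frac{3n}{q^2t}-2t\ge\frac{n-5\sqrt n}{q}-6>0.\tag{2}$$
In particular $M<n$. Choose objects $x_i$ for $i\in\mathbb Z_M$. Divide the rest into classes $Y_c$, $c\in\mathbb Z_M$, each of size at least $\lfloor n/M\rfloor-1$. The rankings begin as follows.

- Each $y\in Y_c$ ranks $x_c,x_{c+1},\dots,x_{c+t-1}$ first, in that order.
- Each $x_i$ ranks $x_{i-1}$ first, then the classes $Y_i,Y_{i-1},\dots,Y_{i-t+1}$, then $x_{i+1}$. Each class is ordered by label.

Call $x_{i-1}x_i$ a *rim edge*. Call $yx_{c+s}$, for $y\in Y_c$ and $0\le s<t$, a *spoke of age $s$*. All other edges are ranked last at both ends, according to one fixed total order, so they lie on no cycle.

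The rim edges form a cycle whose gaps are all at least the left side of (2). Every metric violates one of its arcs. It remains to show that all cycles have length at least $3q+3$, which exceeds $k$.

Consider an arc between spokes. If it is based at some $y$, it raises the age and the index of $x_i$ by the same positive amount. If it is based at $x_i$, it keeps the index, and either raises the age or keeps the age and raises the label of $y$. So spokes alone form no cycle, and a path of spokes advances the index by at most $t-1$.

Split a cycle at its rim edges. Each stretch leaves some $x_{i-1}x_i$ by an arc based at $x_i$, and enters some $x_jx_{j+1}$ by an arc based at $x_j$. It therefore advances between $1$ and $t$ places around the rim, and it needs at least three arcs to advance more than one place. The total advance is at least $M$.

Suppose $p$ stretches advance more than one place. If $p>q$, the length is at least $3q+3$. If $p\le q$, the length is at least
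$$3p+(M-pt)=3p+(q-p)t+3\ge3q+3.\qquad∎$$

### 3.2 A circle with biased ties: proof of Theorem 1.4(b)

Choose a prime $p$ with $k<p<2k$, so that $p\ge5$. Divide $S$ into classes $V_i$, $i\in\mathbb Z_p$, of size at least $b=\lfloor n/p\rfloor\ge n/(2p)$. An object of $V_i$ ranks the classes in the order
$$V_i,\ V_{i-1},\ V_{i+1},\ V_{i-2},\ V_{i+2},\ \dots,$$
and orders each class by label.

An edge between $V_i$ and $V_{i+s}$, with $0\le s\le(p-1)/2$, has *level* $s$ and *index* $i$. No arc lowers the level, so each cycle stays in one level. An arc within level $s$ either keeps the index and raises the sum of the two labels, or else $s\neq0$ and it adds $s$ to the index. Every cycle therefore has at least $p$ arcs, and the system is $k$-concordant.

Fix $b$ objects in each class, and fix a level $s\ge1$. Each of the $b^p$ choices of $x_j\in V_{js}$, $j\in\mathbb Z_p$, among these objects gives a cycle through the edges $x_jx_{j+1}$. One comparison lies on at most $b^{p-3}$ of these cycles. So every metric violates at least $b^3$ comparisons in level $s$. The total is at least
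$$\frac{p-1}{2}\,b^3\ge\frac{n^3}{20p^2}\ge\frac{n^3}{80k^2}.\qquad∎$$

## 4 Cutting the oriented line graph

### 4.1 Overview

We shall order the edges recursively: split them into parts, order the parts, and pay for the arcs which point backwards. A split makes progress when some part is concentrated on few objects, because such a part is cheaper to order. This section supplies the splits. Section 5 deals with splits which make no such progress.

Fix a $k$-concordant ranked graph. Distances are always measured in the whole of $D$. For a set $X$ of edges, $B(X,r)$ is the set of edges reachable from $X$ in at most $r$ steps. All implied constants are absolute.

### 4.2 Cost, volume and width

For a set $U$ of edges, let $\beta(U)$ be the least number of backward arcs in a total order on $U$. The **cost** of an ordered partition $(P_1,\dots,P_m)$ of $U$ is the number of arcs from a later part to an earlier one. Empty parts are ignored. Clearly
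$$\beta(U)\le\text{cost}+\sum_i\beta(P_i).\tag{3}$$
For $A\subseteq U$, let $c_U(A)$ count the arcs from $A$ to $U\setminus A$.

Let $\pi$ be a probability measure on $S$ which is positive on the ends of all edges in $U$. For $P\subseteq U$, the **width** $\operatorname{wd}(P)$ is the $\pi$-measure of the set of ends of edges in $P$. Define also
$$\operatorname{vol}(P)=\sum_{xy\in P}\Big(\frac1{\pi_x}+\frac1{\pi_y}\Big)=\sum_x\frac{\deg_P x}{\pi_x},\qquad \Phi(P)=\Big(\sum_x\sqrt{\deg_Px}\Big)^2.$$
By the Cauchy–Schwarz inequality,
$$\Phi(P)\le\operatorname{wd}(P)\operatorname{vol}(P).\tag{4}$$
Also $\Phi(P)=\operatorname{vol}(P)$ when $\pi_x$ is proportional to $\sqrt{\deg_Px}$.

**Lemma 4.1.** *Let $Q\subseteq U$ and $Z\subseteq S$, and let $Q_Z$ consist of the edges of $Q$ with an end in $Z$. Then*
$$\pi(Z)\operatorname{vol}(Q)\le16\operatorname{vol}(Q_Z)+4\big(\operatorname{vol}(Q)-\Phi(Q)\big).$$

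*Proof.* Put $z=\pi(Z)$. We may assume $\operatorname{vol}(Q_Z)\le z\operatorname{vol}(Q)/16$. Cauchy–Schwarz, applied separately on $Z$ and its complement, gives
$$\sqrt{\Phi(Q)}\le\sqrt{z\operatorname{vol}(Q_Z)}+\sqrt{(1-z)\operatorname{vol}(Q)}\le(1-z/4)\sqrt{\operatorname{vol}(Q)}.$$
Hence $\operatorname{vol}(Q)-\Phi(Q)\ge z\operatorname{vol}(Q)/4$. ∎

**Lemma 4.2.** *For $P\subseteq U$,*
$$\beta(P)\le\Big(\sum_{xy\in P}\pi_x\pi_y\Big)^{1/2}\operatorname{vol}(P).$$

*Proof.* Let each edge be owned by an end of larger degree in $P$, breaking ties arbitrarily. List the edges owner by owner, following each owner's ranking. A backward arc based at $x$ involves an edge which $x$ does not own. Thus
$$\beta(P)\le\sum_{xy\in P}\min\{\deg_Px,\deg_Py\}\le\sum_{xy\in P}\sqrt{\pi_x\pi_y}\sqrt{\frac{\deg_Px}{\pi_x}\,\frac{\deg_Py}{\pi_y}}.$$
Now apply Cauchy–Schwarz. ∎

Call an arc $xy\to xz$ within $P$ **$\gamma$-light in $P$** if
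$$\pi\{w: xw\in P,\ y\preceq_xw\preceq_xz\}\le\gamma.$$

**Lemma 4.3.** *For $\gamma>0$, at most $3\gamma\operatorname{vol}(P)$ arcs are $\gamma$-light in $P$.*

*Proof.* Fix a base $x$. Only neighbors $y$ in $P$ with $\pi_y\le\gamma$ matter. Put such a $y$ in block number $\lfloor\gamma^{-1}\pi\{w:xw\in P,\ w\prec_xy\}\rfloor$.

Each block has measure at most $2\gamma$. By Cauchy–Schwarz, the size $s_i$ of block $i$ satisfies $s_i^2\le2\gamma\sum1/\pi_y$, with the sum over that block. A light arc joins equal or consecutive blocks. So the number based at $x$ is at most
$$\sum_i\big(s_i^2/2+s_is_{i+1}\big)\le\frac32\sum_is_i^2\le3\gamma\sum_{y:\,xy\in P}\frac1{\pi_y}.$$
Sum over $x$. ∎

### 4.3 Cutting an annulus

**Lemma 4.4 (Annulus lemma).** *Let $X$ be a set of edges, and let $r\ge0$ and $2\le L\le k$ be integers. Put $P=U\cap B(X,r+L)\setminus B(X,r)$. There is a set $A\subseteq U$ with*
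$$U\cap B(X,r)\subseteq A\subseteq B(X,r+L-1),\qquad c_U(A)\le\frac{288\operatorname{wd}(P)\operatorname{vol}(P)}{L^2}.$$

*Proof.* If $P$ is empty, take $A=U\cap B(X,r)$. Otherwise put $\lambda=L-1$ and $\gamma=12\operatorname{wd}(P)/\lambda$, and let *light* mean $\gamma$-light in $P$. Let $P'$ and $P''$ consist of the edges of $P$ at distance $r+1$ and $r+L$ from $X$, respectively. The distance from $P'$ to $P''$ is at least $\lambda$.

We claim that each path within $P$ from $P'$ to $P''$ has more than $\lambda/2$ light arcs. If $\lambda<12$, all arcs within $P$ are light, so this is clear. If $\lambda\ge12$, mark the arcs which are not light. At most $\lambda/12$ of them have pairwise disjoint windows. For a path with at most $\lambda/2$ light arcs, Lemma 2.2 would bound the distance between its ends by $3\lambda/4$, a contradiction.

For each integer $t$ with $0\le t\le\lambda/2$, let $A_t$ consist of $U\cap B(X,r)$ and the edges reachable from $P'$ within $P$ using at most $t$ light arcs. Then $A_t$ contains $P'$ and avoids $P''$. Every arc from $A_t$ to $U\setminus A_t$ lies within $P$ and is light, and no arc does this for two values of $t$. By Lemma 4.3, some $t$ has
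$$c_U(A_t)\le\frac{3\gamma\operatorname{vol}(P)}{\lambda/2}=\frac{72\operatorname{wd}(P)\operatorname{vol}(P)}{\lambda^2}.$$
Finally $\lambda\ge L/2$. ∎

### 4.4 Covering by narrow sets

Call a set of edges **narrow** if its width is at most $1/2$. From now on, for nonempty $U$, write
$$\ell=\lfloor k/100\rfloor,\qquad V=\operatorname{vol}(U),\qquad \mu(P)=\operatorname{vol}(P\cap U)/V.$$

**Lemma 4.5 (Covering lemma).** *There is an absolute constant $c_0>0$ such that the following holds whenever $k$ exceeds an absolute constant. Let $\nu$ be a probability measure on $U$ with*
$$\sum_v\nu(v)\,\nu(B(v,\ell))\le c_0.$$
*Then $U$ has an ordered partition into proper subsets, of cost $O(V/k^2)$, whose narrow parts have total $\nu$-measure at least $1/2$.*

*Proof.* Put $s(P)=\operatorname{wd}(P)+\mu(P)$.

*A sampling estimate.* Let $v,v_1,\dots,v_t$ be independent edges with a common distribution, and let $X=\{v_1,\dots,v_t\}$. For every integer $r\ge0$,
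$$\mathbb E\,s\big(U\cap B(v,r)\setminus B(X,r+1)\big)\le\frac2{t+1}.\tag{5}$$
Indeed, suppose the set in (5) contains an edge at the object $x$. Consider the first edge at $x$ in the union of the $t+1$ balls of radius $r$. It belongs only to the ball around $v$. By symmetry this event has probability at most $1/(t+1)$. So each object is met, and each edge is included, with at most this probability. This proves (5).

*Parameters.* Put $\varepsilon_{j+1}=\varepsilon_j^{3/2}$, where the absolute constant $\varepsilon_0>0$ is so small that $\sum_j\varepsilon_j^{1/4}\le1/10$. Let $J$ be least with $\varepsilon_J\le k^{-2}$, so $J=O(\log\log k)$. Define
$$r_0=\lfloor\ell/2\rfloor,\qquad L_j=\max\{2,\lfloor2^{-j-3}\ell\rfloor\},\qquad r_{j+1}=r_j-1-L_j.$$
For large $k$ we have $r_J\ge1$.

We remove parts from $U$ one at a time, and place each after everything which remains. The cost is then the total number of arcs from each part to what remains at its removal. At stage $j$ we have a remaining set $U_j$ and a set $Y_j\subseteq U$ of centers such that
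$$s(U_j\cap B(v,r_j))\le\varepsilon_j\qquad(v\in Y_j).\tag{6}$$

*First removal.* Put $t=\lceil100/\varepsilon_0\rceil$ and $c_0=1/(100t)$. Let $X$ consist of $t$ independent samples from $\nu$. Let $Y_0$ consist of those $v\in U$ for which the set in (5), with $r=r_0$, has $s$-value at most $\varepsilon_0$. By the hypothesis, (5) and Markov's inequality, we can fix $X$ so that
$$\nu(B(X,\ell))+\nu(U\setminus Y_0)\le3/100.$$
Lemma 4.4 gives $A$ with $U\cap B(X,r_0+1)\subseteq A\subseteq B(X,\ell)$ and $c_U(A)=O(V/k^2)$. Remove $A$. Then $U_0=U\setminus A$ satisfies (6). Since $A$ is neither empty nor all of $U$, every part will be a proper subset.

*Stage $j<J$.* Let $X$ consist of $\lceil\varepsilon_j^{-7/4}\rceil$ independent samples from $\nu$ conditioned on $Y_j$. Let $Y_{j+1}$ consist of those $v\in Y_j$ for which the set in (5), with $r=r_{j+1}$, has $s$-value at most $\varepsilon_{j+1}$. By (5) and Markov's inequality, we can fix $X$ with $\nu(Y_j\setminus Y_{j+1})\le2\varepsilon_j^{1/4}$.

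For each $v\in X$ in turn, apply Lemma 4.4 to the remaining set, with center $v$, $r=r_{j+1}+1$ and $L=L_j$. Remove the resulting part. Both the part and the annulus lie in $U_j\cap B(v,r_j)$. By (6), the part is narrow and costs $O(4^j\varepsilon_j^2V/k^2)$.

What remains is $U_{j+1}$. It avoids $B(X,r_{j+1}+1)$, so (6) persists. The stage costs $O(4^j\varepsilon_j^{1/4}V/k^2)$, and these costs sum to $O(V/k^2)$.

*Last removals.* By (6), every arc within $U_J$ whose tail is in $Y_J$ is $k^{-2}$-light in $U_J$. Remove the edges of $U_J\cap Y_J$ as singletons. They are narrow, and by Lemma 4.3 they cost at most $3V/k^2$ in total. Whatever is left is the first part of the partition.

The narrow parts cover $Y_J\setminus A$, whose $\nu$-measure is at least $1-3/100-1/5>1/2$. ∎

## 5 Proof of the quadratic bound

### 5.1 A stronger statement

A split which separates near from far at every object need not reduce $\Phi$. Paying separately for such splits at each scale would lose a logarithmic factor. We pay for them with a correction term in the induction.

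Put $R=12\ell$, so that $4R\le k$. Call edges $u,v$ **unrelated** if $u=v$, or if $d(u,v)>R$ and $d(v,u)>R$. For nonempty $P$, define
$$I(P)=\frac1{\operatorname{vol}(P)}\sum_{\substack{(u,v)\in P^2\\ \text{unrelated}}}\operatorname{vol}(u)\operatorname{vol}(v).$$
Then $0<I(P)\le\operatorname{vol}(P)$. If $P$ is cut into halves and few unrelated pairs are separated, the total of $I$ nearly doubles.

**Proposition 5.1.** *There are absolute constants $C_2\ge C_1\ge1$ such that, for every nonempty set $U$ of edges and every $\pi$ as in Section 4.2,*
$$k^2\beta(U)\le C_2\operatorname{vol}(U)-C_1I(U).$$

Theorem 1.4(a) follows by taking $U$ to be all edges, and $\pi_x$ proportional to $\sqrt{\deg x}$.

Constants are chosen in this order: a small $\theta_0$ and a large $C_1$; then a large $k_0$; and finally $C_2$, large in terms of all three. Implied constants depend on none of them. Lemma 4.2 gives $\beta(U)\le\operatorname{vol}(U)$, which settles $k<k_0$. So assume $k\ge k_0$.

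### 5.2 A smallest counterexample

Suppose $(U,\pi)$ is a counterexample with $|U|$ least. Then $U$ contains a cycle, so $V\ge2|U|>2k$. Put
$$\theta=\frac{I(U)}V,\qquad g(P)=\frac{\operatorname{vol}(P)-\Phi(P)}V,\qquad \kappa(A)=\frac{k^2c_U(A)}V.$$
Thus $\theta$ is the probability that two independent $\mu$-random edges are unrelated. By (4), $g(P)\ge0$ always, and $g(P)\ge\mu(P)/2$ if $P$ is narrow. The *normalized cost* of a partition is its cost times $k^2/V$.

By minimality, the proposition holds for each nonempty proper subset $P$, with any measure. In particular $k^2\beta(P)\le C_2\Phi(P)$. By (3), every ordered partition of $U$ into proper subsets satisfies
$$C_2\sum_ig(P_i)<\text{normalized cost}+C_1\theta.\tag{7}$$
Using the original measure $\pi$ on both parts instead gives, for $\emptyset\ne A\subsetneq U$,
$$C_1\Big(\frac{I(A)+I(U\setminus A)}V-\theta\Big)<\kappa(A).\tag{8}$$
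For $A,A'\subseteq U$, the partition $(U\setminus(A\cup A'),\,A\setminus A',\,A')$ has normalized cost at most $\kappa(A)+\kappa(A')$. So if $\emptyset\neq A'\subsetneq U$, then (7) gives
$$C_2\,g(A\setminus A')<\kappa(A)+\kappa(A')+C_1\theta.\tag{9}$$

Let $\partial A$ consist of the heads and tails of arcs from $A$ to $U\setminus A$. Both $\kappa(A)$ and $\mu(\partial A)$ are subadditive under unions and under intersections.

For $v\in U$, let $N(v)$ be the set of edges of $U$ unrelated to $v$. By (1), it contains every $u\in U$ with $R<d(v,u)\le2R$. Lemma 4.4, with $r=R+1$ and $L=R-1$, gives $A_v\subseteq U$ such that
$$U\cap B(v,R)\subseteq A_v\subseteq B(v,2R),\qquad\partial A_v\subseteq N(v),\qquad\kappa(A_v)=O(\mu(N(v))).\tag{10}$$
For $u\in U\setminus N(v)$, it follows from (1) that
$$u\in A_v\iff d(v,u)\le R,\qquad u\notin A_v\iff d(u,v)\le R.\tag{11}$$
Define also
$$N'(v)=\{u\in U:d(u,v)>3\ell\text{ and }d(v,u)>3\ell\}.$$
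For $u\in U\setminus N'(v)$, (1) and (10) give
$$u\in A_v\implies d(v,u)\le3\ell,\qquad u\notin A_v\implies d(u,v)\le3\ell.\tag{12}$$

### 5.3 Unrelated pairs are rare, but not too rare

**Lemma 5.2.** *We have $\sum_v\mu(v)\mu(N'(v))\le\theta_0$ and $\theta\le2\theta_0$.*

*Proof.* Put $\varepsilon=c_0\theta_0/2$. We first show that every $X\subseteq U$ with $\mu(X)\ge\theta_0/2$ contains an edge $u$ with $\mu(X\cap B(u,\ell))>\varepsilon$. Otherwise Lemma 4.5 applies to $\mu$ conditioned on $X$. It gives a partition of normalized cost $O(1)$ with $\sum g(P_i)\ge\theta_0/8$. For large $C_2$ this contradicts (7).

Consequently, for each $v$, the set
$$X_v=\{u\in N'(v):\mu(N'(v)\cap B(u,\ell))\le\varepsilon\}$$
has measure less than $\theta_0/2$. Suppose the first assertion of the lemma fails. Since the relation $u\in N'(v)$ is symmetric, there are then $u,v$ with $u\in N'(v)\setminus X_v$ and $v\in N'(u)\setminus X_u$.

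Lemma 4.4 gives sets $E_1,E_2\subseteq U$ with $\kappa(E_i)=O(1)$ and
$$U\cap B(u,i\ell)\subseteq E_i\subseteq B(u,(i+1)\ell-1).$$
Choose $E_1',E_2'$ in the same way around $v$. Both $E_1\setminus E_2'$ and $E_1'\setminus E_2$ have measure greater than $\varepsilon$.

These two sets are disjoint and no arc joins them, because $U\cap B(E_1,1)\subseteq E_2$ and $U\cap B(E_1',1)\subseteq E_2'$. So they have no object in common. One of them is therefore narrow, and has $g>\varepsilon/2$. For large $C_2$ this contradicts (9), and the first assertion follows.

For the second assertion, it remains to bound the contribution of the diagonal to $\theta$. It suffices to show $\mu(v)\le\theta_0$ for each $v$. No arc goes from $A_v$ to $v$, so the partition $(U\setminus A_v,\{v\},A_v\setminus\{v\})$ has normalized cost $O(1)$. Since $g(\{v\})=\mu(v)-4/V$, inequality (7) gives
$$\mu(v)\le2/k+O(C_1/C_2)\le\theta_0.\qquad∎$$

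**Lemma 5.3.** *We have $\theta>k^{-12}$.*

*Proof.* Suppose not. Take $M=k^4$ independent $\mu$-random edges $v_1,\dots,v_M$. Partition $U$ according to the vector of indicators of membership in $A_{v_1},\dots,A_{v_M}$, and order the parts lexicographically. Every backward arc leaves some $A_{v_i}$. So the expected normalized cost is $O(M\theta)=O(1)$.

Take two further samples $u,u'$. With probability at least $1-(M+2)^2\theta$, no two of the $M+2$ samples are unrelated. In that event the relation $d(\cdot,\cdot)\le R$ orders them totally, by (1). By (11), $u$ and $u'$ then lie in the same part only if they are consecutive in this order. By symmetry,
$$\mathbb E\sum_i\mu(P_i)^2\le\frac2{M+2}+(M+2)^2\theta=O(k^{-4}).$$

Lemma 4.2 and Cauchy–Schwarz give $\sum_i\beta(P_i)\le V\big(\sum_i\mu(P_i)^2\big)^{1/2}$. Taking expectations in (3) yields $k^2\beta(U)=O(V)$. For large $C_2$, this means that $U$ is not a counterexample. ∎

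### 5.4 A scale of cheap cuts

Call $v\in U$ **good** if $\mu(N(v))\le10\theta$ and $\mu(N'(v))\le10\theta_0$. By Lemma 5.2 and Markov's inequality, good edges have total measure at least $4/5$.

**Lemma 5.4.**

*(a) If $v,v'$ are good and $\mu(A_{v'})\le\mu(A_v)$, then $\mu(A_{v'}\setminus A_v)\le20\theta$.*

*(b) The good $v$ for which $\mu(A_v)$ lies in a given interval of length $s$ have total measure at most $4s+180\theta$.*

*Proof.* (a) Assume $v\neq v'$. By (11), an edge of $A_{v'}\setminus A_v$ outside $N(v)\cup N(v')$ shows that $d(v',v)\le2R$. The same holds with $v$ and $v'$ exchanged. By (1), one of the two differences lies inside $N(v)\cup N(v')$. The difference $A_{v'}\setminus A_v$ has the smaller measure, so (a) follows.

(b) Let $X$ be the set in question, and fix $v_0\in X$. By (a), $\mu(A_v\triangle A_{v_0})\le s+40\theta$ for all $v\in X$.

Let $X'$ be either $X\cap A_{v_0}$ or $X\setminus A_{v_0}$. If $u,v\in X'$ are not unrelated, then exactly one of $u\in A_v$ and $v\in A_u$ holds, by (11). Hence $u\in A_v\triangle A_{v_0}$ or $v\in A_u\triangle A_{v_0}$. Counting pairs gives
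$$\mu(X')^2\le\mu(X')\big(10\theta+2(s+40\theta)\big).$$
Add the resulting bounds for the two choices of $X'$. ∎

List the good edges by increasing $\mu(A_v)$. For $1/4\le t\le1/2$, let $v(t)$ be the first edge at which the cumulative measure of the list reaches $t$. Put $A(t)=A_{v(t)}$. By (10) and Lemma 5.4, for $t\le t'$,
$$\begin{gathered}
\kappa(A(t))=O(\theta),\qquad \mu(\partial A(t))=O(\theta),\qquad\mu(A(t)\setminus A(t'))\le20\theta,\\
\mu(A(t'))-\mu(A(t))\ge\frac{t'-t}4-45\theta,\\
\frac1{16}-45\theta\le\mu(A(t))\le\frac{15}{16}+45\theta.
\end{gathered}\tag{13}$$

### 5.5 One ball reaches almost everything beyond a few cuts

The next lemma improves an error of order $\theta_0$ to a small multiple of $\theta$. The reason is that the unreached edges have small width as well as small volume, so Lemma 4.4 cuts them off at quadratically small cost.

**Lemma 5.5 (Iteration).** *Let $v\in U$. Let $F_0,F_1,\dots$ be nonempty proper subsets of $U$ such that, uniformly in $j$,*

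*(i) $\kappa(F_j)$, $\mu(\partial F_j)$ and $\mu(F_{j+1}\setminus F_j)$ are $O(\theta)$;*

*(ii) $\mu(F_j\setminus F_{j+1})\ge2^{-j}/3200-O(\theta)$;*

*(iii) $\mu(F_0\setminus B(v,3\ell))=O(\theta_0)$.*

*Then*
$$\mu\Big(\bigcap_jF_j\setminus B(v,6\ell)\Big)=O(C_1\theta/C_2).$$

*Proof.* Define
$$r_0=3\ell,\qquad L_j=\max\{2,\lfloor2^{-j}\ell\rfloor\},\qquad r_{j+1}=r_j+1+L_j,$$
$$y_j=\mu(F_j\setminus B(v,r_j)),\qquad z_j=y_j+\theta,\qquad\xi_j=2\cdot8^{j+1}z_j.$$
By (iii) and Lemma 5.2, $\xi_0=O(\theta_0)$, so $\xi_0\le1/2$. Call $j$ *admissible* if
$$\xi_j\le\xi_0^{2^j}\quad\text{and}\quad2^j\le\log_2(1/\theta).$$
The index $0$ is admissible. Fix an admissible $j$, and put
$$P=F_{j+1}\setminus B(v,r_j+1),\qquad Q=F_j\setminus F_{j+1}.$$

*Volume and width of $P$.* By (i), $\mu(P)=O(z_j)$. By (ii) and admissibility, $\mu(Q)\ge2^{-j}/6400$, since $\theta_0$ is small. By (i) and (9), $g(Q)=O(\theta)$.

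Suppose $e\in Q$ shares an object with $f\in P$. If $e\to f$, then $e\in F_j\setminus B(v,r_j)$. If $f\to e$, then $e\in\partial F_{j+1}$. So all such $e$ together have measure $O(z_j)$. Apply Lemma 4.1, with $Z$ the set of ends of edges in $P$, to obtain
$$\operatorname{wd}(P)=O(2^jz_j).$$
This is $O(\xi_0)$, so $P$ is narrow.

*Cutting inside $P$.* Apply Lemma 4.4 to the set $F_{j+1}$, with center $v$, $r=r_j+1$ and $L=L_j$. Its annulus lies in $P$. Let $A$ be the resulting set, and put $T=F_{j+1}\setminus A$. Then
$$F_{j+1}\setminus B(v,r_{j+1})\subseteq T\subseteq P.$$
Thus $T$ is narrow and $g(T)\ge y_{j+1}/2$. The partition $(U\setminus F_{j+1},T,A)$ has normalized cost
$$O(\theta)+O\big(4^j\operatorname{wd}(P)\mu(P)\big)=O(\theta+8^jz_j^2).$$
By (7),
$$y_{j+1}=O\Big(\frac{8^jz_j^2+C_1\theta}{C_2}\Big).\tag{14}$$
For large $C_2$ this implies $z_{j+1}\le8^jz_j^2+2\theta$.

*Termination.* If $8^jz_j^2>2\theta$, then $\xi_{j+1}\le\xi_j^2$, and also $\theta<\xi_j^2\le2^{-2^{j+1}}$. So $j+1$ is admissible. Only finitely many indices are admissible, so some admissible $j$ has $8^jz_j^2\le2\theta$.

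For this $j$, (14) gives $y_{j+1}=O(C_1\theta/C_2)$. Lemma 5.3 gives $2^j\le12\log_2k$. Hence $r_{j+1}\le5\ell+3(j+1)\le6\ell$ for $k\ge k_0$, and the lemma follows. ∎

Reversing every ranking reverses every arc. It preserves $k$-concordance, $\beta$, $\operatorname{vol}$, $\Phi$ and $I$, so Lemma 5.5 also holds in the reversed graph. There the set $U\setminus A$ has the values of $\kappa$ and $\partial$ which $A$ has in the original graph.

### 5.6 Conclusion: some cut separates few unrelated pairs

*Proof of Proposition 5.1.* For $0\le i\le50$, put
$$t_i=\frac14+\frac i{200},\qquad H_i=A(t_0)\cup\dots\cup A(t_i).$$
These sets are nested. By (13), the quantities $\kappa(H_i)$, $\mu(\partial H_i)$ and $\mu(H_i\setminus A(t_i))$ are $O(\theta)$. Also $1/20\le\mu(H_i)\le19/20$, since $\theta_0$ is small.

Fix $i<50$ and let $v^*=v(t_i+1/400)$. Apply Lemma 5.5 to $v^*$ and
$$F_j=H_i\cup A(t_i+2^{-j}/400).$$
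Each $F_j$ differs from $A(t_i+2^{-j}/400)$ by a set of measure $O(\theta)$. So (i) and (ii) follow from (13). Condition (iii) follows from (12), because $v^*$ is good.

In the same way, apply the lemma in the reversed graph to $v^*$ and
$$F_j=U\setminus\big(H_{i+1}\cap A(t_{i+1}-2^{-j}/400)\big).$$
The two conclusions together say that
$$\mu\{u\in H_i:d(v^*,u)>6\ell\}+\mu\{u'\in U\setminus H_{i+1}:d(u',v^*)>6\ell\}=O(C_1\theta/C_2).$$

If $u\in H_i$ and $u'\in U\setminus H_{i+1}$ avoid these exceptional sets, then $u\neq u'$ and $d(u',u)\le12\ell=R$. So they are not unrelated.

A pair separated by two of the nested sets $H_i$ is separated by two consecutive ones. Hence the ordered unrelated pairs separated by more than one $H_i$ have $\mu\times\mu$-measure $O(C_1\theta/C_2)$. For large $C_2$ this is at most $\theta/200$.

Every other unrelated pair is separated by at most one of the 51 sets. So some $H=H_i$ separates unrelated pairs of measure at most
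$$\frac{\theta}{51}+\frac{\theta}{200}\le\frac{\theta}{40}.$$
Both $H$ and its complement have measure at most $19/20$. Therefore
$$\frac{I(H)+I(U\setminus H)}V\ge\frac{20}{19}\cdot\frac{39}{40}\,\theta=\frac{39}{38}\,\theta.$$
Now (8) gives $C_1\theta/38<\kappa(H)=O(\theta)$. This is false when $C_1$ is a large enough absolute constant. So there is no counterexample, which proves Proposition 5.1 and Theorem 1.4(a). ∎

## 6 Open problems

### 6.1 One metric for both purposes

Does every $k$-concordant ranking system admit a single metric which violates $O(n^3/k^2)$ comparisons, all of gap $O(n/k)$? The splits of Section 5 do not control gaps in the original rankings.

### 6.2 The constant in the quadratic law

Let $\varepsilon(k)$ be the limit superior, as $n\to\infty$, of the largest fraction of comparisons that a best metric violates in a $k$-concordant ranking system. Theorem 1.4 shows that $k^2\varepsilon(k)$ is bounded above and away from zero. Does it converge? Is the circle of Section 3.2 asymptotically extremal?

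### 6.3 The worst 3-concordant system

What is $\varepsilon(3)$? It measures how far the natural inputs of rank-based linkage can be from every metric. Our constant $C$ is too large to say anything useful about it.
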